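# Explanations for Template-Based LTLf: No Dichotomy in General Unless P = NP, and a Dichotomy for Declare on Single-Event Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive and contrastive explanations of an LTLf violation rest on one test: once some observations are locked, can the others be changed so that the formula holds? Fionda, Ielo and Ricca showed that this test is NP-complete for arbitrary formulas. Practical specifications are often conjunctions of instances of a few fixed templates, so we ask which finite sets of templates make the test tractable.

We construct a single binary template whose test is polynomial-time Turing equivalent to integer factoring. If P ≠ NP, the same construction gives a binary template of intermediate complexity and shows that tractability is undecidable. With templates of arity five, these results also hold on traces with exactly one event per instant.

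On such traces we then prove a decidable P versus NP-complete dichotomy for an infinite class of templates. The class consists of all templates that ignore unrelated events, together with Declare's chain, init and end templates. It covers every fragment of standard Declare.

## 1 Introduction

Linear Temporal Logic over Finite Traces (LTLf) describes the intended behavior of agents and business processes (De Giacomo and Vardi 2013). When a trace violates a formula, one wants to know which observations are responsible. Fionda, Ielo and Ricca (2026) formalize this by *locking* observations. An abductive explanation (AXp) is a minimal set of locks that excludes every model. A contrastive explanation (CXp) is a minimal set of observations whose release admits one.

They prove that the underlying test is NP-complete. Their reduction uses an arbitrary propositional formula and a trace of length one. Their experiments concern a different kind of input: Declare specifications, in which a few fixed *templates* are applied to many activities (van der Aalst, Pesic and Schonenberg 2009). This leaves open when such specifications can be explained efficiently.

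Consider *response*, $\mathsf G(x\to\mathsf Fy)$, and *chain response*, $\mathsf G(x\to\mathsf Xy)$. Over a fixed length, both unfold into clauses with at most one negative literal, so the test is polynomial for their conjunctions. Declare usually assumes exactly one event per instant. Under this assumption, we will see that response alone is NP-complete. Chain response alone remains tractable, but adding the template $\mathsf Fx$ makes it NP-complete.

For Boolean constraints, Schaefer (1978) settled all such questions with one dichotomy theorem. We study whether a temporal counterpart exists, and obtain three results.

*(i)* From any polynomial-time verifier we build one binary template whose explanation test is equivalent to deciding whether some witness passes a given Boolean circuit (Theorem 1). This captures factoring. If P ≠ NP, it rules out both a dichotomy and a decidable tractability criterion (Corollary 1).

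*(ii)* The same holds with exactly one event per instant, using one template of arity five (Proposition 3).

*(iii)* With exactly one event per instant, a decidable dichotomy holds for finite sets of projective, chain, init and end templates (Theorem 2). A template is *projective* if it ignores the activities that it does not mention. Standard Declare has two maximal tractable fragments, unless P = NP (Corollary 2).

## 2 Related Work

**Formal Explanations.** AXps and CXps are related by hitting-set duality (Ignatiev et al. 2020). We use the trace-based definitions of Fionda, Ielo and Ricca (2026). For one explicitly given deterministic automaton, a minimal explanation is computable in polynomial time (Cuartas Granada, Ignatiev and Stuckey 2026), while finding minimum-weight explanations for an automaton constraint is NP-hard (Zhu and Yang 2026). A template specification is an intersection of many automata, so these results do not determine its complexity.

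**Fragments of LTLf and Declare.** Satisfiability has been classified by the permitted operators, for LTL by Bauland et al. (2009) and for finite and process traces by Fionda and Greco (2018). The closest work on Declare is the complexity analysis of Fionda and Guzzo (2020), which concerns its standard templates. We treat locked observations and infinite classes of templates.

**Dichotomies and Their Failure.** Dichotomies hold for all finite-domain constraint languages (Bulatov 2017; Zhuk 2020) and for temporal constraints over the rational order (Bodirsky and Kára 2010). They fail for general infinite domains (Bodirsky and Grohe 2008). Our setting is much more restricted than the latter. It consists of one first-order definable relation on bit strings, and every bit can be locked.

**Borrowed Tools.** We use the history tape of Bennett (1973), the standard dual-rail encoding of bits, and the diagonalization of Ladner (1975), applied to a parameter as in Jonsson, Lagerkvist and Nordh (2015). The counting case of our dichotomy is the general factor problem (Lovász 1972; Cornuéjols 1988), whose link to cardinality constraints is known (Samer and Szeider 2011). Proposition 7 adapts a standard reduction for interval selection (see Spieksma 1999).

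## 3 Linear Temporal Logic on Finite Traces

A trace over a finite alphabet $\mathcal A$ of propositions is a nonempty finite sequence of subsets of $\mathcal A$. Formulas use Boolean connectives, the strong next operator $\mathsf X$ and the until operator $\mathsf U$, with the usual abbreviations $\mathsf F$ and $\mathsf G$.

We use Kamp's theorem for finite traces. LTLf and first-order logic over the order of instants define the same properties, and both translations are effective (Kamp 1968; De Giacomo and Vardi 2013).

A trace is *single-event* if exactly one proposition holds at each instant. Propositions are then called *activities*. This is the Declare assumption (De Giacomo, De Masellis and Montali 2014), and $\delta_{\mathcal A}$ denotes the formula that expresses it. We write $[k]=\{1,\dots,k\}$.

## 4 Formal Explanations for Templates

A temporal literal $a_t$ or $\neg a_t$ gives the value of proposition $a$ at instant $t$. Let $\mathsf L(\pi)$ be the set of literals true in $\pi$. Suppose that $\pi\not\models\varphi$ and $E\subseteq\mathsf L(\pi)$.

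- $E$ is a *weak CXp* (WCXp) if some model of $\varphi$ of length $|\pi|$ satisfies $\mathsf L(\pi)\setminus E$.
- $E$ is a *weak AXp* (WAXp) if no model of that length satisfies $E$.

CXps and AXps are the subset-minimal sets of each kind. Since $E$ is a WAXp exactly when $\mathsf L(\pi)\setminus E$ is not a WCXp, it suffices to study WCXps. When this test is polynomial, so are recognizing and computing an AXp or a CXp, by trying to delete one literal at a time.

**Definition 1 (Templates).** A *template* of arity $k$ is an LTLf formula $\theta(x_1,\dots,x_k)$. A *constraint* substitutes distinct propositions for its parameters. For a finite set $\Gamma$ of templates, a *$\Gamma$-specification* is a conjunction of such constraints.

**Definition 2 (Explanation problems).** The input of $\mathrm{WCXp}(\Gamma)$ is an alphabet $\mathcal A$, a $\Gamma$-specification $\varphi$, a trace $\pi$ and a set $E\subseteq\mathsf L(\pi)$. The question is whether $\pi\not\models\varphi$ and $E$ is a WCXp. The problem $\mathrm{WCXp}^1(\Gamma)$ asks the same for $\varphi\wedge\delta_{\mathcal A}$ and a single-event trace $\pi$.

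Both problems are in NP. We write $\le_T$ for polynomial-time Turing reductions. We write $\le_m$ for polynomial-time reductions that either output an equivalent instance or answer directly. When the target has positive and negative instances, as in all our NP-hardness results, these are ordinary many-one reductions.

We work with the *completion problem*. Its input is a $\Gamma$-specification, a length $n$ in unary, and a consistent set $\Lambda$ of literals, called *locks*. It asks for a model of length $n$ that satisfies $\Lambda$. In the single-event version, locks amount to a *list* of permitted activities at each instant. Every family of lists can be imposed by negative literals.

**Lemma 1.** *$\mathrm{WCXp}(\Gamma)$ and completion for $\Gamma$ are $\le_m$-equivalent. So are their single-event versions.*

*Proof.* (→) Reject if $\pi\models\varphi$. Otherwise take $\Lambda=\mathsf L(\pi)\setminus E$.

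(←) Extend $\Lambda$ to a trace $\pi$ of the required kind, rejecting if a list is empty. Accept if $\pi\models\varphi$. Otherwise take $E=\mathsf L(\pi)\setminus\Lambda$. ∎

## 5 Complexity for Arbitrary Templates

**Definition 3 (Filter problem).** A *verifier* $V$ is an algorithm, with a given polynomial time bound, that maps each binary string $x$ to a Boolean circuit $V_x$. An instance of $\mathrm{Filter}(V)$ is a pair $(x,C)$, where $C$ is a circuit with the same inputs as $V_x$. The question is whether $V_x\wedge C$ is satisfiable.

**Theorem 1.** *From a verifier $V$ one can compute a binary template $\theta$ and a template $\hat\theta$ of arity five such that*
$$\mathrm{Filter}(V)\ \le_m\ \mathrm{WCXp}(\{\theta\})\ \le_m\ \mathrm{WCXp}^1(\{\hat\theta\})\ \le_T\ \mathrm{Filter}(V).$$

The template $\theta(a,b)$ will say that the values of $a$ and $b$ over time spell consecutive configurations of a machine. The difficulty is the upper bound. An instance may connect propositions arbitrarily and lock any bits, and a fragment of a computation with unknown data can already encode SAT. We therefore add two kinds of spurious solutions. Locks can exclude both only by fixing a whole configuration, or by requiring a complete computation on a known input.

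### The Machine

Fix a deterministic one-tape machine $M$ with a read-only input track and a work track. It starts at cell 1, with binary strings $z$ and $w$ on these tracks, each followed by blanks. It accepts exactly when $z$ encodes an instance $(x,C)$ and $w$ satisfies $V_x\wedge C$.

We assume that $|z|$ is at least the number of inputs of $C$, and that accepting runs take time polynomial in $|z|$. The machine never moves left of cell 1. After accepting, it repeats a transition that changes nothing.

A *configuration of width $m$* consists of:

- $m$ cells of both tracks, a state and a head position;
- a *clock* $t\in[m]$;
- a *history track* of $m$ cells, each blank or holding a transition of $M$.

Its *successor* is defined when $t<m$, history cell $t$ is blank, and $M$ has a transition that keeps the head in $[m]$. The successor performs this transition, records it in history cell $t$, and increments the clock. The record tells how to undo the step, so the successor map is injective.

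A configuration is *initial* if it has clock 1, a blank history, and $M$ in a starting situation as above. It is *accepting* if its state is.

### The Template

Describe each cell by one clock bit, a fixed number of *input bits* for its input symbol, and a fixed number of *work bits* for everything else. Replace every input or work bit by a *pair*, $10$ or $01$. Write the resulting bits $c_1,\dots,c_e$ as the block
$$110\,c_10\,c_20\cdots c_e0.$$

A *row of width $m$* is a concatenation of $m$ blocks of this shape in which exactly one clock bit is 1. Its *clock* is the index of that block. The pairs of a row may take any of the four values. A row is

- *proper* if every pair is $01$ or $10$;
- *high* if some pair is $11$ and none is $00$;
- *low* if some pair is $00$ and none is $11$.

These kinds are mutually exclusive.

Identify a proposition with its sequence of truth values. The template $\theta(a,b)$ states that $a$ and $b$ are rows, of width $m$ say, that the clock of $b$ is one more than that of $a$, and that one of the following holds.

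- **(P)** Both rows are proper and encode configurations, and $b$ is the successor of $a$. If $a$ has clock 1, it is initial. If $b$ has clock $m$, it is accepting.
- **(H)** Both rows are high. If $a$ has clock 1, one of its *input* pairs is $11$.
- **(L)** Both rows are low, and the clock of $b$ is less than $m$.

In a row, the factor $11$ occurs exactly at the starts of blocks. Hence the row format and the contents of each block are first-order definable. The remaining conditions quantify over blocks and compare their finitely many possible contents. By Kamp's theorem, $\theta$ can be computed as an LTLf formula.

**Proposition 1.** $\mathrm{Filter}(V)\le_m\mathrm{WCXp}(\{\theta\})$.

*Proof.* Let $z$ encode the instance. Choose a polynomially bounded $m\ge2$ that exceeds $|z|$ and the time bound of $M$. Take the specification $\bigwedge_{1\le t<m}\theta(a^t,a^{t+1})$ on traces of $m$ blocks. Lock the input pairs of $a^1$ to spell $z$ followed by blanks.

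In any model, $a^t$ has clock $t$ and all rows have the same kind. The locks exclude (H), and the clock of $a^m$ excludes (L). The models are therefore exactly the accepting runs of $M$ on $z$ and some $w$. Apply Lemma 1. ∎

**Proposition 2.** $\mathrm{WCXp}(\{\theta\})\le_T\mathrm{Filter}(V)$.

*Proof.* Take a completion instance and draw an edge $a\to b$ for every constraint $\theta(a,b)$. Isolated propositions are irrelevant, and weakly connected components are independent. So assume that the graph is connected and has an edge. Reject unless the length is that of a row, of width $m$ say.

The clock of one proposition determines all the others. We try its $m$ values, discarding those that lead to inconsistent clocks or to clocks outside $[m]$. Fix one remaining assignment. A row *fits* a proposition if it has the assigned clock and respects the locks.

By connectivity, all rows in a solution have the same kind. Once the clocks are fixed, (H) and (L) restrict each row separately. We can therefore test for high and low solutions in polynomial time, and accept if one exists. Suppose that neither exists.

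It remains to look for a proper solution. We may assume that some proper row fits each proposition. Call a pair *open* if both of its bits are unlocked. A pair that is not open has exactly one proper value that respects the locks.

*Case 1: some proposition has no open pair.* Exactly one proper row fits it. Successors and predecessors are unique and computable in polynomial time, so this row determines at most one candidate for every other proposition. We compute the candidates and check all locks and constraints.

*Case 2: every proposition has an open pair.* Set one open pair to $00$ or $11$, and give all other pairs proper values. This shows that both a low row and a high row fit every proposition.

Since there is no low solution, some proposition has clock $m$. Since there is no high solution, some proposition with clock 1 has no open input pair. Its locks determine the input track of every proper solution.

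The successor map is injective and increments the clock, so its graph is a disjoint union of paths. By connectivity, all configurations of a proper solution lie on one of these paths. A proposition with clock 1 is the source of an edge, so its configuration is initial. A proposition with clock $m$ is the target of an edge, so its configuration is accepting. Thus every proper solution comes from one accepting run of $M$, with each proposition holding the configuration indicated by its clock.

If the known input track does not spell an instance $(x,C)$, there is no proper solution. Otherwise, build a polynomial-size circuit $D$ with the inputs of $V_x$. On input $w$, it simulates $m-1$ steps from the corresponding initial configuration, assigns rows to propositions by their clocks, and checks all locks and constraints.

Every accepting run starts from a $w$ that satisfies $V_x$. Hence a proper solution exists if and only if $V_x\wedge D$ is satisfiable. This is one query to $\mathrm{Filter}(V)$. ∎

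The circuits in these queries have at most $m$ inputs. For each fixed trace length, the problem is therefore a tractable finite-domain constraint problem. Any hardness comes from the growth of the length.

### Single-Event Traces

**Proposition 3.** *From any binary template $\theta$ one can compute a template $\hat\theta$ of arity five with*
$$\mathrm{WCXp}(\{\theta\})\le_m\mathrm{WCXp}^1(\{\hat\theta\})\le_T\mathrm{WCXp}(\{\theta\}).$$

*Proof.* The parameters are $g_0,g_1,h,a,b$. Give an instant type $G$ if it holds $g_0$ or $g_1$, type $\#$ if it holds $h$, and type $N$ otherwise. A single-event trace is *framed* if it begins with $g_0g_1h$ and its types from the third instant on spell a word in
$$\big(\#\,(NNG)^*\big)^+.$$

Each $\#$ starts a *round*, and each factor $NNG$ is a *record*. An activity *owns* a record if it fills both of its $N$ instants. The *bit* of the record is $i$ if its last instant holds $g_i$.

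The template $\hat\theta$ holds if the trace is not framed, or if both of the following hold.

1. Neither $a$ nor $b$ owns two records in one round.
2. If $a$ and $b$ each own a record in every round, their two sequences of bits satisfy $\theta$.

Being framed is a condition on a prefix, a suffix and the factors of bounded length, so it is first-order. So is condition 1. For condition 2, relativize a first-order definition of $\theta$ to the instants of type $\#$. Kamp's theorem now gives $\hat\theta$.

*First reduction.* Given a completion instance of length $n$, lay out a framed trace with $n$ rounds. In each round, lock one record to be owned by each proposition. Lock its bit exactly when the corresponding literal was locked. Replace each $\theta(a,b)$ by $\hat\theta(g_0,g_1,h,a,b)$. The completions of the two instances correspond bijectively.

*Second reduction.* Take a single-event completion instance with nonempty lists. Accept if its length is less than three. Otherwise try each choice $g_0,g_1,h$ for the first three instants. Constraints with a different triple of first parameters hold vacuously, and we delete them.

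Accept if no constraint remains, or if some choice from the lists is not framed. The latter is tested by running a fixed automaton over the lists. Otherwise every choice is framed. After its first two instants, a framed trace has twice as many instants of type $N$ as of type $G$. Changing the type of one instant destroys this equality. So each instant has only one possible type, and the rounds and records are fixed.

Suppose that the two $N$ lists of a record are not the same singleton. We can then fill them with different activities, leaving the record without an owner. This never falsifies a constraint. It preserves condition 1, and it makes condition 2 vacuous for constraints that involve the former owner. We do it for all such records.

Ownership is now fixed, and we check condition 1 directly. What remains is a completion instance for $\theta$. Its propositions are the activities that own exactly one record per round, and its locks are given by the lists at the $G$ instants. ∎

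Propositions 1–3 prove Theorem 1.

**Corollary 1.** *The following hold for $\mathrm{WCXp}$ with one binary template, and for $\mathrm{WCXp}^1$ with one template of arity five.*

1. *For some template, the problem is polynomial-time Turing equivalent to integer factoring.*
2. *If P ≠ NP, then for some template it is neither in P nor NP-hard under Turing reductions.*
3. *If P ≠ NP, neither the tractable templates nor the NP-complete ones form a recursively enumerable set.*

*Proof.* (1) Let $V_x$ check that its input is a canonical fixed-length encoding of the sorted list of prime factors of $x$. This takes polynomial time (Agrawal, Kayal and Saxena 2004), and the satisfying input is unique. Given the factors, we decide $(x,C)$ by evaluating $C$. Conversely, circuits that test single bits reveal the factors.

(2) Let $H\subseteq\mathbb N$ be decidable in polynomial time on unary inputs. Let $V_x$ have $|x|$ inputs and be constantly true if $|x|\in H$, and constantly false otherwise. Write $F_H=\mathrm{Filter}(V)$. If $H$ is finite, $F_H$ is in P by exhaustive search. If $H$ is cofinite, $F_H$ is NP-complete, since circuits can be padded with unused inputs.

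We now follow Ladner. Requirement $2i$ says that the $i$th clocked polynomial-time machine does not decide $F_H$. Requirement $2i+1$ says that the $i$th clocked oracle machine does not decide SAT with oracle $F_H$.

Put $f(0)=0$ and $H=\{k:f(k)\text{ is even}\}$. To compute $f(k+1)$, run $k$ steps of an exhaustive search for an input that witnesses requirement $f(k)$. These steps need only $f(0),\dots,f(k)$. Set $f(k+1)=f(k)+1$ if a witness is found, and $f(k+1)=f(k)$ otherwise. This takes time polynomial in $k$.

If $f$ stabilizes at an even value, then $H$ is cofinite and $F_H\in\mathrm P$. If it stabilizes at an odd value, then $H$ is finite and $\mathrm{SAT}\le_T F_H$. Both imply P = NP. So every requirement is met, and Theorem 1 applies.

(3) Given a Turing machine, let $H$ contain those $k$ such that it halts within $k$ steps. Then $H$ is empty or cofinite. The template for $F_H$ is tractable exactly when the machine never halts. The template for $F_{\mathbb N\setminus H}$ is NP-complete exactly when it never halts. ∎

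## 6 Complexity for Declare-Style Templates

All traces in this section are single-event. By Corollary 1, a dichotomy requires some restriction on templates, unless P = NP.

**Definition 4 (Projective templates).** A template $\theta(x_1,\dots,x_k)$ is *projective* if its truth depends only on the word that remains after deleting all activities other than $x_1,\dots,x_k$. Its *language* $K\subseteq[k]^*$ is the set of such words on which it holds.

A projective template is *counting* if there are nonempty sets $B_1,\dots,B_k\subseteq\mathbb N$ with
$$K=\{w:\ |w|_i\in B_i\text{ for all }i\},$$
where $|w|_i$ is the number of occurrences of $i$. The $B_i$ are its *count sets*. A set $B\subseteq\mathbb N$ has a *long gap* if two consecutive members differ by at least three.

The standard Declare templates are projective, with the following exceptions. *Init* and *end* prescribe the first and the last activity. The four *chain templates* are
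$$\mathsf G(x\to\mathsf Xy),\qquad \mathsf G(\mathsf Xy\to x),\qquad \mathsf G(x\leftrightarrow\mathsf Xy),\qquad \mathsf G(x\to\neg\mathsf Xy).$$

We assume that templates are satisfiable, since an instance that uses an unsatisfiable one can be rejected at once.

**Theorem 2.** *Let $\Gamma$ be a finite set of satisfiable projective, chain, init and end templates. Then $\mathrm{WCXp}^1(\Gamma)$ is in P if every projective template of $\Gamma$ is counting and one of the following holds:*

- *(a) every count set is $\{0\}$ or $\mathbb N$;*
- *(b) $\Gamma$ has no chain template, and no intersection of count sets has a long gap.*

*In all other cases it is NP-complete. The criterion is decidable.*

### Tractable Cases

We use the following theorem of Cornuéjols (1988). Given a graph and, for each vertex $v$, a set $B_v\subseteq\{0,\dots,\deg v\}$ without a long gap, one can decide in polynomial time whether some spanning subgraph has its degree in $B_v$ at every $v$.

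**Proposition 4.** *If all projective templates of $\Gamma$ are counting and (a) or (b) holds, then $\mathrm{WCXp}^1(\Gamma)$ is in P.*

*Proof.* Init and end constraints only shrink two lists.

In case (a), counting constraints only remove activities from all lists. Chain constraints forbid certain adjacent pairs and certain last activities. A completion is then a path through a layered graph whose layers are the lists.

In case (b), join each instant to the activities in its list. Require degree 1 at each instant. At each activity, require a degree that lies in all the count sets imposed on it. Cornuéjols's theorem applies. ∎

### Templates That Are Not Counting

Let $K\subseteq[k]^*$ and let $s=s_1\cdots s_r$ be a word. Call $S\subseteq[r]$ *good* if the subword of $s$ at the indices $S$ belongs to $K$. For a letter $x$, put $I=\{j:s_j=x\}$ and
$$S\star T=(S\cap I)\cup(T\setminus I).$$

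**Lemma 2.** *If $K$ is nonempty and not counting, there are $s$, $x$ and good sets $S,T$ such that:*

1. *$S\star T$ is not good;*
2. *every good $U$ with $S\cap T\subseteq U\subseteq S\cup T$ is one of $S$, $T$ and $T\star S$.*

*Proof.* Suppose first that good sets are closed under $\star$, for every $s$ and $x$. Let $z,w\in K$. Let $w'$ agree with $w$ after erasing $x$, and let $|w'|_x=|z|_x$. We claim that $w'\in K$.

Insert new letters $x$ into $w'$ so that, with the old letters other than $x$, they spell $w$. Also insert new letters other than $x$ so that, with the old letters $x$, they spell $z$. In the resulting word, let $S$ be this occurrence of $z$ and $T$ this occurrence of $w$. Then $S\star T$ spells $w'$, which proves the claim.

Now put $B_i=\{|z|_i:z\in K\}$, and let $u$ satisfy $|u|_i\in B_i$ for all $i$. Start from any word of $K$. For $i=1,\dots,k$, erase the letter $i$ and reinsert it so that the projection on $\{1,\dots,i\}$ equals that of $u$. By the claim, every step stays in $K$. Hence $u\in K$, so $K$ is counting, a contradiction.

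Thus some good $S,T$ satisfy (1). Choose them with $|S\triangle T|$ minimum, and let $U\notin\{S,T\}$ be as in (2).

Since $|S\triangle U|<|S\triangle T|$, the set $S\star U$ is good. If it differed from $S$, it would be closer to $T$ than $S$ is. Then $(S\star U)\star T=S\star T$ would be good. So $S\star U=S$, that is, $U\setminus I=S\setminus I$.

In the same way, $U\star T$ is good. If it differed from $T$, then $S\star(U\star T)=S\star T$ would be good. So $U\cap I=T\cap I$, and $U=T\star S$. ∎

**Proposition 5.** *If $\theta$ is satisfiable, projective and not counting, then $\mathrm{WCXp}^1(\{\theta\})$ is NP-hard.*

*Proof.* Take $s,x,S,T$ from Lemma 2. Since $S\star T$ differs from both $S$ and $T$, we can choose $p\in(S\triangle T)\cap I$ and $q\in(S\triangle T)\setminus I$.

A *left copy* is a fresh activity that plays the letter $x$. It is responsible for the indices in $I$. A *right copy* is a tuple of $k-1$ fresh activities that play the other letters. It is responsible for the other indices. To *link* a left and a right copy is to apply $\theta$ to their activities. There is also one unconstrained activity $o$.

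The trace consists of consecutive zones $Z_1,\dots,Z_r$. In zone $Z_j$, a copy responsible for $j$ can use only its activity that plays $s_j$. Unless stated otherwise below, each such copy receives:

- one private instant locked to that activity, if $j\in S\cap T$;
- one private instant that permits that activity and $o$, if $j\in S\triangle T$;
- no instant, if $j\notin S\cup T$.

The projection on two linked copies is $s_1^{n_1}\cdots s_r^{n_r}$, where $n_j$ is the number of instants of $Z_j$ taken by the responsible copy. If every $n_j\le1$, it is described by an index set between $S\cap T$ and $S\cup T$.

*Case 1: $T\star S$ is not good.* We reduce from positive 1-in-3 SAT (Schaefer 1978). Use a right copy for each variable and a left copy for each occurrence, and link each occurrence to its variable. Zone $Z_p$ has no private instants. It has one instant per clause, which permits exactly the three left copies of that clause.

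By Lemma 2, a link holds exactly when its index set is $S$ or $T$. These sets differ at $q$, so all links of a variable use the same one. Call the variable true if that set contains $p$. As $S$ and $T$ also differ at $p$, both truth values are available. The instants of $Z_p$ enforce exactly one true variable per clause. So completions correspond to solutions.

*Case 2: $T\star S$ is good.* We reduce from monotone 3-SAT, in which each clause is all positive or all negative (Garey and Johnson 1979). Use a left copy for each positive occurrence and a right copy for each negative occurrence. Link every two complementary occurrences.

A left copy is *active* if it takes exactly $\mathbf 1_S(p)$ instants of $Z_p$. A right copy is active if it takes exactly $\mathbf 1_T(q)$ instants of $Z_q$.

These two zones have no private instants. For a positive clause with $\ell$ literals, put one instant in $Z_p$ if $p\in S$, and $\ell-1$ instants otherwise. These instants permit exactly the $\ell$ copies of the clause. Every way of filling them makes some copy active. Moreover, any chosen copy can be made active while each of the others takes $\mathbf 1_T(p)$ instants. Treat negative clauses in the same way in $Z_q$, exchanging $S$ and $T$.

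(→) Consider a completion. If two linked copies were both active, their index set would agree with $S$ at $p$ and with $T$ at $q$. None of $S$, $T$ and $T\star S$ does so. Hence the active occurrences are consistent, and they include a literal of every clause.

(←) Given a satisfying assignment, choose one true literal in each clause. Chosen left copies use the indices $S\cap I$, and the other left copies use $T\cap I$. Chosen right copies use $T\setminus I$, and the others use $S\setminus I$. Unused private instants receive $o$. No link joins two chosen copies, so every link has index set $S$, $T$ or $T\star S$. All three are good. ∎

### Counting Templates

Any count set of $\Gamma$ can be imposed on any activity. To do so, apply the corresponding template with fresh auxiliary activities for its other parameters. Give each auxiliary activity an admissible number of locked instants, and permit it nowhere else. Repeating this imposes any intersection of count sets.

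**Proposition 6.** *If an intersection $B$ of count sets of $\Gamma$ has a long gap, then $\mathrm{WCXp}^1(\Gamma)$ is NP-hard.*

*Proof.* Let $b$ and $b+d$ be consecutive members of $B$, with $d\ge3$. Exact cover by sets of size $d$ is NP-hard: take three-dimensional matching and replace each element of the third coordinate by $d-2$ copies.

Create one activity per set, impose $B$ on it, and give it $b$ locked instants. Create one instant per element, permitting the sets that contain it. Each activity must take none or all of its $d$ element instants. So completions correspond to exact covers. ∎

**Proposition 7.** *If $\Gamma$ has a chain template and a count set $B\notin\{\{0\},\mathbb N\}$, then $\mathrm{WCXp}^1(\Gamma)$ is NP-hard.*

*Proof.* If $B$ is not downward closed, choose $b\notin B$ with $b+1\in B$. Otherwise $B=\{0,\dots,b+1\}$ for some $b\ge0$.

SAT remains NP-hard when each variable occurs at most three times (Tovey 1984). After removing pure literals and renaming, each variable occurs at most twice positively and once negatively. Let there be $v$ variables and $\ell$ clauses. We may assume $\ell\le2v$, since otherwise the formula is unsatisfiable.

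The *main part* of the trace has four consecutive instants per variable. Among these, assign the intervals $\{1,2\}$ and $\{3,4\}$ to its positive occurrences and $\{2,3\}$ to its negative occurrence. The formula is satisfiable exactly when one can choose an interval for each clause so that the chosen intervals are disjoint.

Use activities $c_j,c'_j$ for each clause $j$, and $4v-2\ell$ fillers. Impose $B$ on all these $4v$ activities. In the main part, permit $c_j$ at the starts of the intervals of clause $j$. Permit every $c'_j$ and every filler throughout the main part.

Lock a fresh separator activity immediately before and after the main part. In front, place a locked prefix. It contains $b$ copies of each word $c_jc'_j$, $b$ copies of each filler, and the auxiliary activities.

If $b\notin B$, each of the $4v$ activities must occur at least once in the main part. If $B=\{0,\dots,b+1\}$, each can occur there at most once. The main part has $4v$ instants, so in both cases each activity occurs there exactly once. This count is admissible, because $b+1\in B$.

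If $\Gamma$ contains one of the first three chain templates, apply it to each $(c_j,c'_j)$. Otherwise apply $\mathsf G(x\to\neg\mathsf Xy)$ to each $(c_j,a)$ with $a\notin\{c_j,c'_j\}$. The prefix respects these constraints. In the main part, they say precisely that $c_j$ is immediately followed by $c'_j$.

A completion therefore chooses disjoint intervals, one per clause. Conversely, any such choice extends to a completion by placing one filler at each remaining instant. ∎

*Proof of Theorem 2.* Proposition 4 gives the tractable cases. If some projective template is not counting, apply Proposition 5. Otherwise suppose that (a) and (b) both fail. If an intersection has a long gap, apply Proposition 6. If none does, then $\Gamma$ has a chain template and a count set other than $\{0\}$ and $\mathbb N$, so Proposition 7 applies.

For decidability, the language $K$ of a projective template is effectively regular. Hence each set $B_i=\{|w|_i:w\in K\}$ is effectively ultimately periodic. Whether these sets define $K$ is an equality of regular languages. Finally, there are finitely many intersections to test for long gaps. ∎

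**Corollary 2 (Standard Declare).** *Let $\Gamma$ be a finite set of standard Declare templates, where the cardinality templates require at least, at most or exactly $k\ge1$ occurrences. Apart from init and end, suppose that $\Gamma$ has only chain templates or only cardinality templates. Then, on single-event traces, an AXp and a CXp of a violation can be recognized, and computed when they exist, in polynomial time. For every other such $\Gamma$, recognizing WCXps is NP-complete and recognizing WAXps is coNP-complete.*

*Proof.* The count sets of cardinality templates are intervals other than $\{0\}$ and $\mathbb N$, and their intersections have no gaps. By Theorem 2, it remains to show that no standard binary projective template is counting.

A counting language contains both $\varepsilon$ and $xy$ if and only if it contains both $x$ and $y$. Responded existence, co-existence, response, precedence, succession and the alternate templates contain the first two words but not both of the others. Choice, exclusive choice, not co-existence and not succession contain $x$ and $y$ but not both of the first two. ∎

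## 7 Conclusion

The explanation test for a single LTLf template can have exactly the complexity of factoring. Unless P = NP, it can also be intermediate, and no algorithm can tell whether it is tractable. On single-event traces, projective templates together with Declare's chain, init and end templates admit a complete classification, with graph reachability and general factors as the two tractable cases.

Two questions remain open. We do not classify projective templates when events may be simultaneous. Also, our hardness results concern the test under prescribed locks. They do not show that finding some minimal explanation, with no locks prescribed, is hard for the same templates.
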